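\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
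\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{From fixed to random design without a change of norm:\\
penalized least squares, early stopping\\ and the discrepancy principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a bound on the in-sample error of a regression estimator (fixed design) implies a bound on its prediction error (random design). The usual route is a uniform comparison of empirical and population norms, which needs assumptions on the design or on the function class. We show that noise in the responses can replace this step. For every convex class, convex penalty and design distribution, the prediction risk of penalized least squares, with the loss truncated at the noise level, is at most a constant times its in-sample risk with one more observation. There is no remainder term, and the underlying inequality is best possible. The same holds, up to a term of order $(\log n)^3/n$, when the regularization is chosen by the discrepancy principle. This gives a random design oracle inequality for nested convex models that needs no emergency stop. We also prove a version for kernel gradient descent. Finally, for bounded regression functions and Gaussian noise, every in-sample procedure can be turned into a predictor with the same risk up to a constant. The two problems therefore have the same minimax and adaptive rates over every such model.
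\end{abstract}

\section{Introduction}

\subsection{State-of-the-art}

The error of a regression estimator can be measured at the observed design points or at a new one. The first problem is finite-dimensional and is well understood for many estimators. There are exact formulas for linear smoothers, a characterization of the error of least squares over any convex set \cite{Cha14}, and oracle inequalities for convex penalties and shape constraints \cite{BT17,Bel18}. The second problem is the one that matters for prediction. It is usually reached from the first through a \emph{change of norm}, that is, an inequality
\begin{equation}\label{eq:con}
\|h\|_\rho^2\le C\|h\|_n^2+\Delta_n
\end{equation}
between the population and the empirical norm, valid for all $h$ in a class that contains the estimation error. Proving \eqref{eq:con} takes entropy, boundedness or small-ball conditions \cite{GKKW02,BBM05,Men15}, which have no role in the fixed design analysis. The remainder $\Delta_n$ depends on the whole class, and it enters results on least squares as an extra term or an extra assumption \cite{KPR23}.

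\medskip

The cost of this step is clearly visible in the theory of early stopping. Building on \cite{BHR18}, Celisse and Wahl \cite{CW20} analyze kernel spectral filters stopped by the discrepancy principle, which halts when the training error reaches the noise variance. Their fixed design oracle inequality \cite[Proposition 3]{CW20} has no condition on the regression function and no limit on the number of iterations. Their change of norm, however, is available only up to about $n/\log n$ iterations. The random design result therefore needs an emergency stop at that value. It misses the optimal rate on the hardest problems, unless an embedding condition with known exponent is added, and the argument is specific to Hilbert norms. Later work \cite{AC20,NM26} refines the stopping rule for regression functions that lie in the Hilbert space.

\medskip

This raises a question that is not particular to kernels. Does an estimator that is accurate at the design points need any further condition in order to predict well? Without noise it certainly does, since every interpolant has zero in-sample error. We show that with noise the answer is essentially no.

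\subsection{Contributions}

Our first result concerns least squares with an arbitrary convex penalty over an arbitrary convex class. Write $\hat f_n$ for the estimator based on $n$ observations, and let $(X,\epsilon)$ be a new design point with its noise variable. For symmetric noise, Theorem~\ref{thm:pen} reads
\begin{equation}\label{eq:head}
\E\big[(\hat f_n(X)-f(X))^2\wedge\epsilon^2\big]\le 2\,\E\|\hat f_{n+1}-f\|_{n+1}^2 .
\end{equation}
Nothing else is assumed about the design distribution, the class or $f$, and equality can occur. The right-hand side is the actual in-sample risk at the given $f$. Hence any fixed design bound, however it was proved, yields a prediction bound by averaging over the design. There are versions for bounded non-convex classes and for kernel gradient descent (Theorem~\ref{thm:gd}).

Second, we show that the inequality survives when the regularization is chosen from the same data by the discrepancy principle (Theorem~\ref{thm:dp}). This gives an oracle inequality for nested convex models under every design distribution (Theorem~\ref{thm:oracle}). For Tikhonov regularization, and for the truncated loss, it removes the emergency stop and the embedding condition from \cite{CW20}.

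Third, we treat arbitrary procedures, including every stopping rule for every iterative algorithm. Under an overlap condition on the responses, each can be converted into a predictor at the cost of a constant factor (Theorem~\ref{thm:any}). For Gaussian noise the factor tends to one when the in-sample errors are uniformly small.

\subsection{Outline}
Section~\ref{sec:model} introduces the model and the estimators, reviews related results and explains the main idea. Section~\ref{sec:fixed} deals with a fixed amount of regularization, Section~\ref{sec:dp} with the discrepancy principle (DP), and Section~\ref{sec:any} with arbitrary procedures. The proofs are in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. The appendix contains a maximal inequality.

\section{Regularized estimators and discrepancy principle}\label{sec:model}

\subsection{Regression model and loss functions}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, with
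\[
Y=f(X)+\epsilon .
\]
Here $X$ has an arbitrary distribution $\rho$ on a measurable space $\X$, and the law of $\epsilon$ may depend on $X$. For a function $h$ and $s>0$ we write
\[
\|h\|_m^2=\frac1m\sum_{i=1}^mh(X_i)^2,\qquad
\|h\|_\rho^2=\int h^2\,d\rho,\qquad
\|h\|_{\rho,s}^2=\int (h^2\wedge s^2)\,d\rho .
\]
The truncated loss controls the ordinary loss of a clipped estimator. Indeed, if $|f|\le F$ and $[h]_F$ denotes $h$ clipped to $[-F,F]$, then
\begin{equation}\label{eq:clip}
\|[h]_F-f\|_\rho^2\le (1\vee 4F^2/s^2)\,\|h-f\|_{\rho,s}^2 .
\end{equation}

Our inequalities take their exact form for the following loss.

\begin{definition}[Noise-truncated loss]
For $a,b\in\R$, let $d(a,b)$ be the distance from $0$ to the interval with endpoints $a$ and $b$. Thus $d(a,b)=|a|\wedge|b|$ if $ab>0$, and $d(a,b)=0$ otherwise. For a fixed function $h$, set
\[
\cL(h)=\E\, d(h(X),\epsilon)^2 .
\]
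\end{definition}

If $\epsilon$ is symmetric given $X$, then $\cL(h)=\frac12\E[h(X)^2\wedge\epsilon^2]$. In general, let $\beta(s)$ be the largest number such that $\P(\epsilon\ge s|X)\ge\beta(s)$ and $\P(\epsilon\le -s|X)\ge\beta(s)$ almost surely. Then
\begin{equation}\label{eq:beta}
\cL(h)\ge\beta(s)\|h\|_{\rho,s}^2,\qquad s>0 .
\end{equation}
The next assumption is the noise condition of \cite{CW20}. It is used only where stated.

\begin{assumption}
There are $\sigma>0$ and $A\ge1$ such that
\begin{align}
&\E(\epsilon|X)=0,\qquad \E(\epsilon^2|X)=\sigma^2,\tag{{\bf Var}}\label{Var}\\
&\E(|\epsilon|^q|X)^{1/q}\le A\sigma\sqrt q\quad\text{for all }q\ge1.\tag{{\bf SubGN}}\label{SubGN}
\end{align}
\end{assumption}

\begin{lemma}\label{lem:noise}
Under \eqref{Var} and \eqref{SubGN}, we have $\|h\|_{\rho,\sigma}^2\le(4A)^8\cL(h)$ for all $h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
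Condition on $X$. By H\"older's inequality, $\E|\epsilon|\ge\sigma^3/(\E\epsilon^4)^{1/2}\ge\sigma/(4A^2)$. As $\epsilon$ is centered, its positive and negative parts both have mean at least $\sigma/(8A^2)$. The Paley--Zygmund inequality gives $\beta(s)\ge(4A)^{-4}$ for $s=\sigma/(4A)^2$. Now use \eqref{eq:beta} and $\|h\|_{\rho,\sigma}^2\le(\sigma/s)^2\|h\|_{\rho,s}^2$.
\end{proof}

\subsection{Learning algorithms}

Minimizers are assumed to exist. They are chosen measurably and without regard to the order of the observations, and otherwise arbitrarily.

\begin{definition}[Penalized least squares]\label{def:pen}
Let $\F$ be a set of measurable functions on $\X$ and let $\Psi:\F\to\R$. Neither depends on the data. For $m\ge1$,
\[
\hat f_m\in\argmin_{h\in\F}\Big\{\sum_{i=1}^m(Y_i-h(X_i))^2+\Psi(h)\Big\}.
\]
\end{definition}

The convex case includes kernel ridge regression, the Lasso, total variation and nuclear norm penalties, and isotonic and convex regression.

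For the discrepancy principle, let $(\F_t)_{0\le t\le\infty}$ be a family of function classes and put
\[
R_m(t)=\min_{h\in\F_t}\sum_{i=1}^m(Y_i-h(X_i))^2,
\]
with minimizer $\hat f_m^{(t)}$.

\begin{assumption}
The classes $\F_t$ are convex and non-decreasing in $t$, and
\begin{equation}\tag{{\bf Path}}\label{Path}
t\mapsto R_m(t)\text{ is continuous on }[0,\infty]\text{ for every sample.}
\end{equation}
\end{assumption}

This holds for $\F_t=\{h:\|h\|\le t\}$ in any normed function space with continuous point evaluations. In that case $R_m(t)^{1/2}$ is Lipschitz in $t$, and $\F_\infty$ is the union of the other classes.

\begin{definition}[DP estimator]\label{def:dp}
For a threshold $\kappa\ge0$, set
\[
\tau_m=\inf\{t\ge0:R_m(t)\le\kappa\},\qquad \hat f_m^{DP}=\hat f_m^{(\tau_m)},
\]
with $\inf\emptyset=\infty$.
\end{definition}

The classical choice for $n$ observations is $\kappa=n\sigma^2$. There is no emergency stop in this definition.

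\subsection{Comparisons of the two designs in related works}

For ordinary least squares, Rosset and Tibshirani \cite{RT20} show that the prediction risk is at least the in-sample risk. We are concerned with the opposite direction. For ridge regression, \cite{HKZ14} compares the two risks under a bound on the leverage. For uniformly bounded convex classes, local Rademacher complexities \cite{BBM05} bound both risks by the same critical radius, but that radius can be much larger than either risk. Similarly, \cite{RST17} bounds the random design minimax risk by empirical entropies.

\medskip

Closest to our method is leave-one-out analysis. It has given distribution-free bounds for kernel methods with a regularization parameter of order at least $1/n$ \cite{Zha03,MR22}, and for modified or truncated linear least squares \cite{FW02,MVZ21}. By an online argument, \cite{JCO19} reaches the optimal rate on hard kernel problems with a randomized and truncated ridge estimator that is tuned by an oracle. These works rely on the Hilbert space structure, and they bound the risk by a dimension or a norm. We are not aware of an earlier distribution-free bound of the prediction risk by the in-sample risk for general penalties, or for general procedures.

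\subsection{Noise and generalization: Motivation}

For ridge regression, a fitted value is a convex combination of the response and of the leave-one-out prediction. This is the classical leaving-one-out lemma of Craven and Wahba \cite{CrW79}. The property has nothing to do with linearity.

\begin{lemma}\label{lem:between}
Let $J:\F\to\R$ and $(x,y)\in\X\times\R$. Suppose that $h_0$ minimizes $J$ and that $h_1$ minimizes $h\mapsto J(h)+(y-h(x))^2$. Then $|y-h_1(x)|\le|y-h_0(x)|$. If $\F$ and $J$ are convex, then $h_1(x)$ lies between $h_0(x)$ and $y$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:between}]
Every $h\in\F$ with $J(h)\le J(h_1)$ satisfies $|y-h(x)|\ge|y-h_1(x)|$. This applies to $h_0$, and in the convex case to the whole segment from $h_0$ to $h_1$. In that case $h_1(x)$ is the point nearest to $y$ in the interval with endpoints $h_0(x)$ and $h_1(x)$, which gives the second claim.
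\end{proof}

Suppose now that the estimator overshoots $f$ at a new point. With probability bounded away from zero, the response at this point overshoots too. By Lemma~\ref{lem:between}, adding the observation to the sample then cannot repair the error, which becomes an in-sample error. By exchangeability the new point is a typical design point. So prediction errors cannot be much more frequent than in-sample errors.

Stability arguments bound how far one observation moves the fit. Here we use only the direction of the move, and this is why no assumption on the design is needed.

\subsection{Further notation}
Throughout, $N=n+1$. Bold letters denote vectors in $\R^N$, such as $\mathbf Y$, $\be$ and $\mathbf h=(h(X_i))_{i\le N}$. We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle_N$ for the Euclidean inner product divided by $N$. We call $\E\|\hat f_N-f\|_N^2$ the in-sample risk. It is the fixed design risk averaged over the design.

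For a kernel $k$ with $\E k(X,X)<\infty$ and separable reproducing kernel Hilbert space $\cH$, let $K_N=(k(X_i,X_l)/N)_{i,l\le N}$. Let $L_\rho$ be the integral operator of $k$, with eigenvalues $\lambda_j$, and let $\cN(t)=\sum_j\lambda_j/(\lambda_j+t^{-1})$ be the effective dimension. By concavity,
\begin{equation}\label{eq:effdim}
\E\tr\big(K_N(K_N+t^{-1})^{-1}\big)\le\cN(t).
\end{equation}
In the examples we use the source condition
\begin{equation}\tag{{\bf SC}}\label{SC}
f=L_\rho^rg,\qquad\|g\|_\rho\le R,\qquad 0<r\le1/2 .
\end{equation}
Expanding $f$ in the eigenfunctions of $L_\rho$ and using $z^{2r}\le1+z$ shows that \eqref{SC} implies
\begin{equation}\label{eq:approx}
\min_{h\in\cH}\{\|f-h\|_\rho^2+\lambda\|h\|_\cH^2\}\le R^2\lambda^{2r},\qquad\lambda>0 .
\end{equation}

\section{Transfer inequalities: Fixed regularization}\label{sec:fixed}

\subsection{Main result}

\begin{thm}\label{thm:pen}
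Let $\hat f_n$ and $\hat f_{n+1}$ be as in Definition~\ref{def:pen}, and let $\rho$, $f$ and the noise be arbitrary.
\begin{itemize}
\item[(i)] If $\F$ and $\Psi$ are convex, then
\[
\E\,\cL(\hat f_n-f)\le\E\|\hat f_{n+1}-f\|_{n+1}^2 .
\]
In particular, $\beta(s)\,\E\|\hat f_n-f\|_{\rho,s}^2\le\E\|\hat f_{n+1}-f\|_{n+1}^2$ for every $s>0$.
\item[(ii)] If $\F$ and $\Psi$ are arbitrary and $|h-f|\le s$ on $\X$ for all $h\in\F$, then
\[
\beta(s)\,\E\|\hat f_n-f\|_\rho^2\le\E\|\hat f_{n+1}-f\|_{n+1}^2 .
\]
\end{itemize}
\end{thm}

Theorem~\ref{thm:pen} is proved in Section~\ref{sec:proofpen}. The function $f$ need not belong to $\F$. For Gaussian noise, part (ii) covers global least squares minimizers over any uniformly bounded class, such as neural networks with bounded output, as soon as $f$ is bounded.

\begin{remark}[Other losses]
The proof of (i) rests on a pathwise inequality, so it also holds with any non-decreasing function of the absolute error in place of the square. Moreover, the squared loss in Definition~\ref{def:pen} may be replaced by any convex function of the residual whose only minimizer is $0$, because the second claim of Lemma~\ref{lem:between} keeps its proof. This covers Huber and quantile regression.
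\end{remark}

\begin{example}[Ridge regression]
Take $\Psi(h)=N\lambda\|h\|_\cH^2$. Under \eqref{Var} and \eqref{SubGN}, for every $\lambda>0$,
\[
\E\|\hat f_n-f\|_{\rho,\sigma}^2\le (4A)^8\,\E\Big[\|\lambda(K_N+\lambda)^{-1}\mathbf f\|_N^2+\frac{\sigma^2}N\tr\big(K_N^2(K_N+\lambda)^{-2}\big)\Big].
\]
The bracket is the exact fixed design risk. It contains the true variance, which can be far smaller than the effective dimension term produced by a change of norm.
\end{example}

\begin{example}[Convex regression]
Let $\F$ be the set of all convex functions on $\R$, let $\Psi=0$, and let the noise be $N(0,\sigma^2)$ given $X$. Write $\mathcal C_q$ for the convex functions with at most $q$ affine pieces. Bellec \cite[Section 4]{Bel18} proves that, for any $N$ distinct design points, any $q\le N$ and any $h\in\mathcal C_q$, the fixed design risk is at most $\|h-f\|_N^2+C\sigma^2q\log(eN/q)/N$. Hence, for every non-atomic $\rho$ and with an absolute constant $C$,
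\[
\E\|\hat f_n-f\|_{\rho,\sigma}^2\le C\min_{q\le N}\Big\{\inf_{h\in\mathcal C_q}\|h-f\|_\rho^2+\frac{\sigma^2q}{N}\log\frac{eN}q\Big\}.
\]
The class is unbounded, $\rho$ needs no density or moments, and the fitted values may be extended to a convex function in any way.
\end{example}

Deviation bounds transfer as well, after averaging over sample sizes. The proof uses the forward and backward martingale argument of \cite{ACSZ23}.

\begin{proposition}\label{prop:hp}
Let $s>0$, and assume either case of Theorem~\ref{thm:pen}. For $1\le m<n$ and $u>0$, with probability at least $1-2e^{-u}$,
\[
\beta(s)\sum_{j=m}^{n-1}\|\hat f_j-f\|_{\rho,s}^2\le3\sum_{j=m+1}^n\|\hat f_j-f\|_j^2+4s^2u .
\]
\end{proposition}

If $|f|\le F$, take $m=\lfloor n/2\rfloor$ and use \eqref{eq:clip} and Jensen's inequality. The average of the clipped estimators then has a prediction error of at most the order of their mean in-sample error plus $u/n$.

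\subsection{Gradient descent}

Gradient descent does not minimize a fixed criterion, so Lemma~\ref{lem:between} does not apply to it. A weaker property remains: a new observation acts on the fit at its own location through non-negative weights on the past residuals.

Let $\sup_xk(x,x)\le M^2$ and $0<\eta\le M^{-2}$. For $m\in\{n,N\}$, set $\hat f_m^{[0]}=0$ and
\[
\hat f_m^{[j+1]}=\hat f_m^{[j]}+\frac\eta N\sum_{i=1}^m\big(Y_i-\hat f_m^{[j]}(X_i)\big)k(X_i,\cdot).
\]

\begin{thm}\label{thm:gd}
Suppose that \eqref{Var} holds and that $f\in L^2(\rho)$. There is an absolute constant $C$ such that, for every integer $t\ge0$,
\[
\E\|\hat f_n^{[t]}-f\|_{\rho,\sigma}^2\le\frac C{t+1}\sum_{j=0}^t\E\|\hat f_{n+1}^{[j]}-f\|_{n+1}^2 .
\]
\end{thm}

The proof is in Section~\ref{sec:proofgd}. In the outer case, that is, under \eqref{SC} with $r<1/2$, the average over iterations costs only a constant. Indeed, for any $h\in\cH$ the squared bias at step $j\ge1$ is at most $2\|f-h\|_N^2+\|h\|_\cH^2/(\eta j)$. By \eqref{eq:effdim} and \eqref{eq:approx}, the $j$th summand is then at most $2R^2(\eta j)^{-2r}+2\sigma^2\cN(\eta j)/N$. The right-hand side is therefore of order $t^{-2r}+\cN(\eta t)/n$ for all $t\ge1$, including $t$ much larger than $n$.

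\subsection{Discussion}

Theorem~\ref{thm:pen}(i) cannot be improved, for any noise distribution.

\begin{example}[Equality]\label{ex:sharp}
Let $\rho$ be uniform on $[0,1]$, let $f=0$, and fix a bounded measurable $h_0$. Let $\F$ consist of the measurable $h$ that lie pointwise between $0$ and $h_0$, and let $\Psi(h)=\|h-h_0\|_\rho^2$. Then $\hat f_n=h_0$ almost everywhere, while $|\hat f_N(X_i)|=d(h_0(X_i),\epsilon_i)$. Both sides of the inequality equal $\cL(h_0)$. Thus the truncation, the presence of noise and the factor $2$ in \eqref{eq:head} are all needed.

If instead $h_0\equiv K$ and the functions take values in $\{0,K\}$, then under \eqref{Var} the in-sample risk tends to $0$ as $K\to\infty$, while $\hat f_n=K$ almost everywhere. So convexity and boundedness cannot both be dropped.
\end{example}

The next example shows that the theorem does not follow from a change of norm over $\F$, even for a bounded convex class.

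\begin{example}[Failure of the change of norm]
Let $\rho$ be uniform on $[0,1]$, let $f=0$, and let $\epsilon$ be an independent random sign. For $N\ge8$ put $\gamma=N^{-1/3}$, $I=[0,\gamma/8]$, $\Psi=0$ and
\[
\F=\Big\{h:\ \sup_I|h|+\gamma^{-1}\sup_{I^c}|h|\le1\Big\}.
\]
Suppose that $S$ of the $N$ design points fall in $I$. The smallest residual sum of squares with $\sup_I|h|=b$ is $S(1-b)^2+(N-S)(1-\gamma+\gamma b)^2$. If $S\le N\gamma/4$, this is increasing in $b$, and the in-sample error is at most $\gamma^2$. By Chebyshev's inequality, $\P(S>N\gamma/4)\le8/(N\gamma)$. Theorem~\ref{thm:pen} thus gives
\[
\E\|\hat f_n-f\|_\rho^2\le18N^{-2/3}.
\]
On the other hand, $\F$ contains the indicator of $I\setminus\{X_1,\dots,X_n\}$. Any inequality \eqref{eq:con} on $\F$ therefore has $\Delta_n\ge N^{-1/3}/8$.
\end{example}

\section{DP and oracle inequality: Random design}\label{sec:dp}

\subsection{Main results}

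When the regularization is data-driven, a new observation also changes the selected model, and Lemma~\ref{lem:between} no longer applies directly. For the discrepancy principle there are two cases. If the prediction error is smaller than the noise variable, the old model has nearly the same training error as the new one, and a maximal inequality compares the two fits. If it is larger, the selected model may move a long way, but the new fitted value still cannot cross the response.

\begin{thm}\label{thm:dp}
Suppose that \eqref{Path} holds, and use the same threshold $\kappa$ for both sample sizes. For arbitrary $\rho$, $f$ and noise,
\[
\big(\E\,\cL(\hat f_n^{DP}-f)\big)^{1/2}\le\big(\E\|\hat f_N^{DP}-f\|_N^2\big)^{1/2}+\log_2(8N)\Big(\frac{\E\max_{i\le N}\epsilon_i^2}N\Big)^{1/2}.
\]
\end{thm}

Under \eqref{SubGN}, the square of the last term is at most of order $\sigma^2(\log N)^3/N$, whatever the models are. It remains to bound the in-sample risk. For $h_0\in\F_t$, consider the offset complexity (cf.\ \cite{LRS15})
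\[
G(t,h_0)=\sup_{h\in\F_t}\big\{2\langle\be,\mathbf h-\mathbf h_0\rangle_N-\|h-h_0\|_N^2\big\}.
\]
It involves only values at the design points, and it takes the place of the proxy variance of \cite{CW20}.

\begin{thm}\label{thm:oracle}
Suppose that \eqref{Var}, \eqref{SubGN} and \eqref{Path} hold, and let $\kappa=n\sigma^2$. There is a constant $C$ depending only on $A$ such that, for every $\rho$ and $f$,
\[
\E\|\hat f_n^{DP}-f\|_{\rho,\sigma}^2\le C\Big(\inf_{t\ge0}\ \inf_{h_0\in\F_t}\big\{\|h_0-f\|_\rho^2+\E\, G(t,h_0)\big\}+\frac{\sigma^2}{\sqrt n}\Big).
\]
\end{thm}

Both theorems are proved in Section~\ref{sec:proofdp}. The term $\sigma^2/\sqrt n$ comes from the fluctuation of $\|\be\|_N^2$. It is already present in fixed design \cite{BHR18,CW20}.

\subsection{Discussion and examples}

\begin{example}[Hard learning problems]
Let $\F_t$ be the ball of radius $t$ in $\cH$, and choose minimizers of least norm. Then $\hat f_n^{DP}$ is the Tikhonov estimator of \cite{CW20} with emergency stop $T=\infty$. Take $t=\|h_0\|_\cH$, so that $\|h-h_0\|_\cH\le2t$ on $\F_t$. For every $\lambda>0$,
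\begin{align*}
G(t,h_0)&\le4\lambda t^2+\sup_{v\in\cH}\big\{2\langle\be,\mathbf v\rangle_N-\|v\|_N^2-\lambda\|v\|_\cH^2\big\}\\
&=4\lambda\|h_0\|_\cH^2+\langle\be,K_N(K_N+\lambda)^{-1}\be\rangle_N .
\end{align*}
Under \eqref{SC}, Theorem~\ref{thm:oracle} together with \eqref{eq:effdim} and \eqref{eq:approx} gives
\[
\E\|\hat f_n^{DP}-f\|_{\rho,\sigma}^2\le C\Big(\inf_{\lambda>0}\Big\{R^2\lambda^{2r}+\frac{\sigma^2\cN(1/\lambda)}n\Big\}+\frac{\sigma^2}{\sqrt n}\Big).
\]
In \cite[Theorem 3]{CW20} the infimum is restricted to $\lambda\gtrsim(\log n)/n$. Suppose that $\lambda_j\lesssim j^{-\alpha}$ with $\alpha>1$ and that $|f|\le F$. By \eqref{eq:clip}, the clipped DP estimator attains the rate $n^{-2r\alpha/(2r\alpha+1)}$ on the whole range $0<r\le1/(2\alpha)$, without knowledge of $r$ or $\alpha$. For the unclipped estimator, \cite{CW20} obtains this rate when also $2r+1/\alpha>1$, or under an embedding condition.
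\end{example}

\begin{example}[$\ell^1$ regularization]
Let $h_\theta=\sum_{j\le D}\theta_j\varphi_j$ and $\F_t=\{h_\theta:|\theta|_1\le t\}$. Assume only that $\E\max_j\varphi_j(X)^2\le M^2$. Since $G(t,h_0)\le4t\max_j|\langle\be,\boldsymbol\varphi_j\rangle_N|$, the sub-Gaussian maximal inequality gives
\[
\E\|\hat f_n^{DP}-f\|_{\rho,\sigma}^2\le C\Big(\inf_\theta\Big\{\|h_\theta-f\|_\rho^2+\sigma M|\theta|_1\sqrt{\frac{\log(2D)}n}\Big\}+\frac{\sigma^2}{\sqrt n}\Big).
\]
\end{example}

The results so far concern estimators in their original form. They do not cover gradient descent with a data-driven stopping time, or the smoothed discrepancy principle. For these we have only the next theorem, which changes how the fit is extended to new points.

\section{Arbitrary procedures: Equivalence of the two designs}\label{sec:any}

\subsection{Main result}

An \emph{in-sample procedure} is any measurable map $T$ that sends $N$ observations to fitted values $(T_1,\dots,T_N)\in\R^N$. We write
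\[
\cE_q(T)=\E\,\frac1N\sum_{i=1}^N|T_i-f(X_i)|^q .
\]

\begin{assumption}
There are a known $F>0$, a known probability measure $\mu$ on $\R$ and a number $\omega>0$ such that
\begin{equation}\tag{{\bf Overlap}}\label{Ov}
|f|\le F\qquad\text{and}\qquad\P(Y\in\cdot\,|X)\ge\omega\mu\quad a.s.
\end{equation}
\end{assumption}

Suppose that $|f|\le F$ and that the noise is $N(0,\sigma^2)$ given $X$, with density $\phi_\sigma$. Then \eqref{Ov} holds with
\begin{equation}\label{eq:gauss}
\omega=2\Phi(-F/\sigma),\qquad\mu(dy)=\omega^{-1}\phi_\sigma(|y|+F)\,dy,
\end{equation}
where $\Phi$ is the standard normal distribution function. The assumption also holds for binary responses with $\omega/2\le f\le1-\omega/2$.

To predict at $x$, we add $x$ to the sample with an artificial response $y$, as is done in conformal prediction \cite{VGS05}. Let $T_i(x,y)$ be the $i$th fitted value when $(x,y)$ is inserted at position $i$ among the $n$ observations. Define
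\[
a(x,y)=\frac1N\sum_{i=1}^N[T_i(x,y)]_F
\]
and the two predictors
\[
\tilde f(x)=\int a(x,y)\,\mu(dy),\qquad
\check f(x)=\int a(x,y)\,\phi_\sigma(y-\tilde f(x))\,dy .
\]
Neither depends on $\rho$.

\begin{thm}\label{thm:any}
Let $T$ be any in-sample procedure, and let $\rho$ be arbitrary.
\begin{itemize}
\item[(i)] Under \eqref{Ov}, we have $\E\|\tilde f-f\|_\rho^2\le\omega^{-1}\cE_2(T)$.
\item[(ii)] In the Gaussian case \eqref{eq:gauss}, we have
\[
\E\|\check f-f\|_\rho^2\le\cE_2(T)+\frac{e^{4F^2/\sigma^2}}{\omega\sigma^2}\,\cE_4(T).
\]
\item[(iii)] Conversely, for every predictor $\hat f$ based on $n$ observations, there is an in-sample procedure $T'$ such that $\cE_2(T')=\E\|\hat f-f\|_\rho^2$ under every distribution.
\end{itemize}
\end{thm}

The proof is in Section~\ref{sec:proofany}. It shows that (i) also holds when the position and the response are drawn at random once, so that a prediction costs a single run of $T$. If $F/\sigma$ is fixed and $\cE_4(T)=o(\sigma^2\cE_2(T))$, then (ii) transfers upper bounds together with their asymptotic constants.

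\subsection{Minimax and adaptive rates}

Let $\mathcal P$ be a family of distributions of $(X,Y)$ that satisfy \eqref{Ov} with the same $F$, $\mu$ and $\omega$, where $f$ is the regression function. For any $\psi:\mathcal P\to(0,\infty)$, set
\[
\mathcal M^{\rm in}_{n+1}=\inf_T\sup_{P\in\mathcal P}\frac{\cE_2(T)}{\psi(P)},\qquad
\mathcal M^{\rm out}_n=\inf_{\hat f}\sup_{P\in\mathcal P}\frac{\E\|\hat f-f\|_\rho^2}{\psi(P)} .
\]
The choice $\psi=1$ gives the minimax risks. Taking for $\psi$ a rate that depends on the smoothness, or an oracle risk, gives the price of adaptation. Parts (i) and (iii) of Theorem~\ref{thm:any} immediately yield the following.

\begin{corollary}
For all such $\mathcal P$ and $\psi$, we have $\mathcal M^{\rm in}_{n+1}\le\mathcal M^{\rm out}_n\le\omega^{-1}\mathcal M^{\rm in}_{n+1}$.
\end{corollary}

For Gaussian noise, the constant $\omega^{-1}$ is optimal up to a factor $2$. Indeed, let $\psi=1$, let $\rho$ be uniform on $K$ points, and let $f$ range over all functions with values $\pm F$. The procedure $T_i=F\sign(Y_i)$ has risk $4F^2\Phi(-F/\sigma)=2\omega F^2$. A uniform prior on $f$ shows that $\mathcal M_n^{\rm out}\ge F^2(1-1/K)^n$, which tends to $F^2$ as $K\to\infty$.

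\section{Proofs for fixed regularization}\label{sec:proof1}

\subsection{Penalized least squares}\label{sec:proofpen}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
Put $e=\hat f_n(X_N)-f(X_N)$ and $a=\hat f_N(X_N)-f(X_N)$. By exchangeability,
\[
\E a^2=\E\|\hat f_N-f\|_N^2 .
\]
We apply Lemma~\ref{lem:between} with $(x,y)=(X_N,Y_N)$ and with $J$ the criterion that defines $\hat f_n$.

In case (i), $a$ lies between $e$ and $\epsilon_N$, so that $|a|\ge d(e,\epsilon_N)$. Since $(X_N,\epsilon_N)$ is independent of $\hat f_n$, we have $\E\,d(e,\epsilon_N)^2=\E\,\cL(\hat f_n-f)$. This proves the first inequality in (i), and the second follows from \eqref{eq:beta}.

In case (ii), we have $|\epsilon_N-a|\le|\epsilon_N-e|$ and $|e|\le s$. If $e>0$ and $\epsilon_N\ge s$, then $\epsilon_N-a\le\epsilon_N-e$, that is, $a\ge e$. The case $e<0$ is symmetric. In both cases (i) and (ii) we have thus shown that
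\begin{equation}\label{eq:key}
|a|\ge|e|\wedge s\qquad\text{whenever }\sign(e)\,\epsilon_N\ge s .
\end{equation}
Condition on $X_N$ and the first $n$ observations. If $e\ne0$, the event in \eqref{eq:key} has probability at least $\beta(s)$. Hence $\E a^2\ge\beta(s)\E(e^2\wedge s^2)$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hp}]
For $m<j\le n$, let $\zeta_j=\big(s^{-2}(\hat f_j(X_j)-f(X_j))^2\big)\wedge1$. Let $\mu_j$ be its conditional mean given the first $j-1$ observations. By \eqref{eq:key},
\[
s^2\mu_j\ge\beta(s)\|\hat f_{j-1}-f\|_{\rho,s}^2 .
\]
Let $\mathcal G_j$ consist of the events, determined by the $n$ observations, that are invariant under permutations of the first $j$. These $\sigma$-fields decrease in $j$, and $\zeta_j$ is $\mathcal G_{j-1}$-measurable. By exchangeability, $\nu_j=\E(\zeta_j|\mathcal G_j)$ satisfies $s^2\nu_j\le\|\hat f_j-f\|_j^2$.

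Any $\zeta\in[0,1]$ obeys $\E e^{\theta\zeta}\le\exp((e^\theta-1)\E\zeta)$. Apply this conditionally, forward in $j$ with $\theta=-1$ and backward in $j$ with $\theta=1$. We get
\[
\E\exp\sum_j\big((1-e^{-1})\mu_j-\zeta_j\big)\le1,\qquad
\E\exp\sum_j\big(\zeta_j-(e-1)\nu_j\big)\le1 .
\]
By Markov's inequality, with probability at least $1-2e^{-u}$,
\[
(1-e^{-1})\sum_j\mu_j\le\sum_j\zeta_j+u\le(e-1)\sum_j\nu_j+2u .
\]
The claim follows because $(e-1)/(1-e^{-1})\le3$ and $2/(1-e^{-1})\le4$.
\end{proof}

\subsection{Gradient descent}\label{sec:proofgd}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Let $W=I-\eta K_N$, whose eigenvalues lie in $[0,1]$. Let $\mathbf b$ be the last standard basis vector of $\R^N$, and put $\mathbf Y^0=\mathbf Y-\epsilon_N\mathbf b$. Define
\[
r_j=(W^j\mathbf Y^0)_N,\qquad H_j=1-(W^j)_{NN},\qquad e_j=f(X_N)-\hat f_n^{[j]}(X_N).
\]
None of these depends on $\epsilon_N$. The increments $c_j=H_j-H_{j-1}=(W^{j-1}(I-W))_{NN}$ are non-negative and non-increasing, and $H_0=0$. Write $S$ for the sum on the right-hand side of the theorem, and set
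\[
U^2=\sum_{j=0}^tr_j^2,\qquad V^2=\sum_{j=1}^tj^2(r_j-r_{j-1})^2 .
\]

\textbf{In-sample quantities.} The run on $N$ observations has fitted vector $(I-W^j)\mathbf Y$. Hence $f(X_N)-\hat f_N^{[j]}(X_N)=r_j-H_j\epsilon_N$. By \eqref{Var} and exchangeability,
\begin{equation}\label{eq:gd1}
S=\E\Big[U^2+\sigma^2\sum_{j=0}^tH_j^2\Big]=\sum_{j=0}^t\E\Big[\|W^j\mathbf f\|_N^2+\frac{\sigma^2}N\tr\big((I-W^j)^2\big)\Big].
\end{equation}
For the same reasons, $\E(r_j-r_{j-1})^2\le\E\|W^{j-1}(I-W)\mathbf Y\|_N^2$. For $z\in[0,1]$ and $0\le l<j$ we have $(j-l)z^{j-1}(1-z)\le z^l-z^j$. The choices $l=0$ and $l=\lfloor j/2\rfloor$ give
\[
jz^{j-1}(1-z)\le(1-z^j)\wedge2z^{\lfloor j/2\rfloor}.
\]
Use the second bound for the signal and the first for the noise. Then, by \eqref{eq:gd1},
\begin{equation}\label{eq:gd2}
\E V^2\le\sum_{j=1}^t\E\Big[4\|W^{\lfloor j/2\rfloor}\mathbf f\|_N^2+\frac{\sigma^2}N\tr\big((I-W^j)^2\big)\Big]\le8S .
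\end{equation}
Finally, $(j+1)r_j=\sum_{l=0}^jr_l+\sum_{l=1}^jl(r_l-r_{l-1})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gd3}
\sqrt{j+1}\,|r_j|\le U+V,\qquad 0\le j\le t .
\end{equation}

\textbf{A renewal equation.} The vector $\mathbf e_j=\mathbf Y^0-(\hat f_n^{[j]}(X_i))_{i\le N}$ has last coordinate $e_j$. The run on $n$ observations ignores this coordinate, so that
\[
\mathbf e_{j+1}=\mathbf e_j-\eta K_N(\mathbf e_j-e_j\mathbf b)=W\mathbf e_j+e_j(I-W)\mathbf b .
\]
Iterating and taking the last coordinate gives
\begin{equation}\label{eq:renewal}
e_j=r_j+\sum_{l=0}^{j-1}c_{j-l}\,e_l .
\end{equation}

\textbf{The case $H_t\le1/2$.} Young's convolution inequality applied to \eqref{eq:renewal} gives $(\sum_{j\le t}e_j^2)^{1/2}\le2U$. Let $w=\max_{j\le t}\sqrt{j+1}\,|e_j|$, and fix $1\le j\le t$. In the sum in \eqref{eq:renewal}, the terms with $l\ge j/2$ contribute at most $H_tw\sqrt{2/(j+1)}$. For $l<j/2$ we have $c_{j-l}\le H_t/(j-l)\le1/j$, and so
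\[
\sum_{l<j/2}c_{j-l}^2\le\frac1{2j}\le\frac1{j+1}.
\]
These terms therefore contribute at most $2U/\sqrt{j+1}$. With \eqref{eq:gd3} and $e_0=r_0$, we obtain $w\le3U+V+w/\sqrt2$. Consequently $(t+1)e_t^2\le C(U^2+V^2)$.

\textbf{The case $H_t>1/2$.} By concavity, $H_j\ge j/(2t)$ for $j\le t$. Hence $t+1\le12\sum_{j\le t}H_j^2$.

In both cases,
\[
(t+1)(e_t^2\wedge\sigma^2)\le C(U^2+V^2)+12\sigma^2\sum_{j=0}^tH_j^2 .
\]
Take expectations and insert \eqref{eq:gd1} and \eqref{eq:gd2}.
\end{proof}

\section{Proofs for data-driven procedures}\label{sec:proof2}

\subsection{The discrepancy principle}\label{sec:proofdp}

Let $\mathbf u(t)=(\hat f_N^{(t)}(X_i))_{i\le N}$. This is the projection of $\mathbf Y$ onto the convex set $\{\mathbf h:h\in\F_t\}$, so that
\begin{equation}\label{eq:proj}
|\mathbf h-\mathbf u(t)|^2\le|\mathbf Y-\mathbf h|^2-R_N(t),\qquad h\in\F_t .
\end{equation}
Since the classes are nested, it follows that
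\begin{equation}\label{eq:incr}
|\mathbf u(t)-\mathbf u(t')|^2\le|R_N(t)-R_N(t')|,\qquad t,t'\in[0,\infty].
\end{equation}
For spectral filters, this inequality underlies the fixed design analysis of \cite{BHR18}. By \eqref{Path}, we also have
\begin{equation}\label{eq:level}
R_m(\tau_m)\le\kappa\ \text{ if }\tau_m<\infty,\qquad R_m(\tau_m)\ge\kappa\ \text{ if }\tau_m>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Since $R_n\le R_N$, we have $\tau_n\le\tau_N$. Moreover,
\begin{equation}\label{eq:order}
R_n(\tau_n)\le R_N(\tau_N).
\end{equation}
This is clear if $\tau_n=\tau_N$, and it follows from \eqref{eq:level} if $\tau_n<\tau_N$.

Let $w=\max_{i\le N}|\epsilon_i|$, and define
\[
\mathcal T=\{t\le\tau_N:R_N(t)-R_N(\tau_N)\le w^2\},\qquad
M_i=\sup_{t\in\mathcal T}|u_i(t)-u_i(\tau_N)| .
\]
Write $h_0=\hat f_n^{DP}$, $h_1=\hat f_N^{DP}$, $e=h_0(X_N)-f(X_N)$ and $a=h_1(X_N)-f(X_N)$. We claim that
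\begin{equation}\label{eq:dpkey}
d(e,\epsilon_N)\le|a|+M_N .
\end{equation}
The left-hand side vanishes unless $e\epsilon_N>0$. By symmetry we may assume that $e>0$ and $\epsilon_N>0$.

\textbf{The case $e\le\epsilon_N$.} Using $h_0$ as a competitor and then \eqref{eq:order}, we get
\[
R_N(\tau_n)\le R_n(\tau_n)+(\epsilon_N-e)^2\le R_N(\tau_N)+w^2 .
\]
Thus $\tau_n\in\mathcal T$. Lemma~\ref{lem:between} is deterministic, so it applies to the class $\F_{\tau_n}$. It shows that $u_N(\tau_n)-f(X_N)\ge e$. Hence $e\le a+M_N$.

\textbf{The case $e>\epsilon_N$.} We show that $a\ge\epsilon_N$. Otherwise $h_1(X_N)<Y_N<h_0(X_N)$, and there is $\theta\in(0,1)$ such that $h=(1-\theta)h_0+\theta h_1$ satisfies $h(X_N)=Y_N$. Since $h\in\F_{\tau_N}$, convexity and \eqref{eq:order} give
\begin{align*}
R_N(\tau_N)&\le\sum_{i=1}^n(Y_i-h(X_i))^2\\
&\le(1-\theta)R_n(\tau_n)+\theta\big(R_N(\tau_N)-(\epsilon_N-a)^2\big)<R_N(\tau_N).
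\end{align*}
This is a contradiction, and \eqref{eq:dpkey} is proved.

It remains to bound $M_N$. By \eqref{Path}, the values $z=R_N(t)-R_N(\tau_N)$ with $t\in\mathcal T$ fill an interval $[0,z_0]$ with $z_0\le w^2$. By \eqref{eq:incr}, $\mathbf u(t)$ is a function of $z$ that satisfies the hypothesis of Lemma~\ref{lem:max} in the appendix. Hence $\sum_iM_i^2\le w^2\log_2^2(8N)$. Permuting the observations permutes the $M_i$, and therefore
\[
\E M_N^2\le\log_2^2(8N)\,\E w^2/N .
\]
Likewise $\E a^2=\E\|\hat f_N^{DP}-f\|_N^2$. The theorem follows from \eqref{eq:dpkey} and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Under \eqref{SubGN} we have $\E\max_i\epsilon_i^2\le C\sigma^2\log N$. The square of the last term in Theorem~\ref{thm:dp} is thus at most $C\sigma^2/\sqrt n$. By that theorem and Lemma~\ref{lem:noise}, it suffices to prove the stated bound for $\E\|\mathbf u(\tau_N)-\mathbf f\|_N^2$.

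Fix $t$ and $h_0\in\F_t$. Put $\mathbf v=\mathbf u(t)-\mathbf h_0$, $\boldsymbol\delta=\mathbf f-\mathbf h_0$ and
\[
D=\|\be+\boldsymbol\delta\|_N^2-R_N(t)/N=2\langle\be+\boldsymbol\delta,\mathbf v\rangle_N-\|\mathbf v\|_N^2 .
\]
By \eqref{eq:proj}, $\|\mathbf v\|_N^2\le D$. The midpoint of $h_0$ and $\hat f_N^{(t)}$ belongs to $\F_t$, so that
\begin{equation}\label{eq:D}
D\le2\|\boldsymbol\delta\|_N^2+2\big(2\langle\be,\mathbf v/2\rangle_N-\|\mathbf v/2\|_N^2\big)\le2\|\boldsymbol\delta\|_N^2+2G(t,h_0).
\end{equation}
By \eqref{eq:level} and monotonicity, $R_N(\tau_N)$ lies between $R_N(t)$ and $\kappa$. Hence \eqref{eq:incr} gives
\[
\|\mathbf u(\tau_N)-\mathbf u(t)\|_N^2\le\frac{|R_N(t)-\kappa|}N\le D+\|\boldsymbol\delta\|_N^2+2|\langle\be,\boldsymbol\delta\rangle_N|+\Big|\|\be\|_N^2-\frac{n\sigma^2}N\Big| .
\]
We have $\E\|\boldsymbol\delta\|_N^2=\|h_0-f\|_\rho^2$ and $2\E|\langle\be,\boldsymbol\delta\rangle_N|\le\|h_0-f\|_\rho^2+\sigma^2/N$. The last term has mean at most $4A^2\sigma^2/\sqrt N+\sigma^2/N$. To conclude, write $\mathbf u(\tau_N)-\mathbf f=(\mathbf u(\tau_N)-\mathbf u(t))+\mathbf v-\boldsymbol\delta$ and insert \eqref{eq:D}.
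\end{proof}

\subsection{Arbitrary procedures}\label{sec:proofany}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Condition on the $n$ observations. For $q\in\{2,4\}$, let
\[
r_q(x)=\int|a(x,y)-f(x)|^q\,\P(Y\in dy|X=x).
\]
Inserting an independent copy of $(X,Y)$ at any position produces an i.i.d.\ sample of size $N$, and clipping does not increase the error. By Jensen's inequality,
\begin{equation}\label{eq:rq}
\E\int r_q\,d\rho\le\cE_q(T).
\end{equation}
By Jensen's inequality again and \eqref{Ov},
\begin{equation}\label{eq:pilot}
(\tilde f(x)-f(x))^2\le\int(a(x,y)-f(x))^2\,\mu(dy)\le r_2(x)/\omega .
\end{equation}
Together with \eqref{eq:rq}, this proves (i).

For (ii), put $z=(\tilde f(x)-f(x))^2/\sigma^2\le4F^2/\sigma^2$. The Cauchy--Schwarz inequality gives
\[
(\check f(x)-f(x))^2\le r_2(x)\int\frac{\phi_\sigma(y-\tilde f(x))^2}{\phi_\sigma(y-f(x))}\,dy=r_2(x)\,e^z .
\]
Now $e^z\le1+ze^{4F^2/\sigma^2}$, and $z\le r_2(x)/(\omega\sigma^2)$ by \eqref{eq:pilot}. Since $r_2^2\le r_4$, the claim follows from \eqref{eq:rq}.

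For (iii), let $T_i'$ be the value at $X_i$ of the predictor $\hat f$ computed from the other $n$ observations.
\end{proof}

\appendix

\section{A maximal inequality}

The following is a form of the Rademacher--Menshov inequality. We include the usual dyadic proof.

\begin{lemma}\label{lem:max}
Let $\mathbf v:[0,z_0]\to\R^N$ satisfy $|\mathbf v(z)-\mathbf v(z')|^2\le|z-z'|$. Then
\[
\sum_{i=1}^N\sup_z|v_i(z)-v_i(0)|^2\le z_0\log_2^2(8N).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $L=\lceil\log_2N\rceil$. For $0\le l\le L$, split $[0,z_0]$ into $2^l$ equal intervals, and let $S_{il}^2$ be the sum of the squared increments of $v_i$ over them. By assumption, $\sum_iS_{il}^2\le z_0$. Each $[0,z]$ splits into at most one interval from each level and a remainder of length at most $2^{-L}z_0\le z_0/N$. Hence
\[
\sup_z|v_i(z)-v_i(0)|\le\sum_{l=0}^LS_{il}+\sqrt{z_0/N}.
\]
The Euclidean norm in $i$ of the right-hand side is at most $(L+2)\sqrt{z_0}$, and $L+2\le\log_2(8N)$.
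\end{proof}

\end{document}
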